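# Comparing Separately Privatized Means: Optimal Tests from the Edge of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Two curators each publish a differentially private summary of $n$ observations in $[-1,1]^d$, and an analyst tests whether the population means agree. The usual method adds Laplace noise to both sample means and evaluates a quadratic form. We show that this is not optimal. Under pure $\varepsilon$-differential privacy, any release that perturbs the coordinates independently requires a Euclidean mean difference of order $d^{5/4}/(n\varepsilon)$, whatever test is applied. If the noise is instead uniform on a cube of random size, a thresholding test detects differences of order $\sqrt{d/n}+d/(n\varepsilon)$. It runs in linear time, keeps its level in finite samples and needs no covariance estimate. We prove that no pair of separate releases does better. We also determine the optimal rate for curators who may interact. It contains an unavoidable factor $\sqrt{\min\{d,\log(n\varepsilon)\}}$, so for large $n\varepsilon$ our simple release is optimal even among interactive protocols.

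## 1 Introduction

Samples that are to be compared often belong to different institutions. If the records are sensitive, each institution may only be willing to publish a summary under *differential privacy* (DP). The comparison is then carried out later, by someone who has seen neither sample.

The private Hotelling test of Dunsche, Kutta and Dette (2021) fits this situation. Although it is described for one trusted curator, its privatization step never uses both samples at once. Each sample contributes a mean with Laplace noise and a private covariance matrix, and everything else is post-processing. Their simulations show that power falls quickly as the dimension grows. This suggests a question: *how should a mean be published if it is going to be compared with another published mean, and how much of the loss in power is unavoidable?*

**Related works:** For one curator, private mean testing of Gaussian and product distributions is studied by Canonne et al. (2020) and Narayanan (2022), and smooth two-sample testing by Kim (2026). These results do not restrict the samples to be privatized separately. Mun, Kwak and Kim (2025) and Kent, Berrett and Yu (2025) treat two-sample problems in which every individual randomizes their own record.

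The closest minimax theory is that of Cai, Chakraborty and Vuursteen (2024). They consider several servers under approximate DP and show that shared randomness can improve the rate. Their servers sample from one Gaussian model and test a known null, so each can run a test alone. In our problem neither curator can. Two-party DP was studied by McGregor et al. (2010) and two-party distribution testing by Andoni, Malkin and Nosatzki (2018). Haghifam et al. (2026) consider two-party private protocols for assessing data sharing and connect them with information complexity.

The noise we use is not new. It is the $\ell_\infty$ case of the $K$-norm mechanism of Hardt and Talwar (2010), analysed by Steinke and Ullman (2016); see also Awan and Slavković (2021) and Awan and Dong (2022). Thresholded sums of squares go back at least to Fan (1996). Our lower bounds adapt two ideas from communication complexity: the sampling argument of Babai and Kimmel (1997) (see also Newman and Szegedy, 1996) and the cut-and-paste inequality of Bar-Yossef et al. (2004).

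**Our contributions:** We determine the smallest detectable value of $\|\mu_X-\mu_Y\|_2$ for bounded data under pure DP. The following rates hold up to constant factors for all $n$, $d$ and $\varepsilon\le1$. Each is capped at the trivial value $\sqrt d$.

| Procedures | Optimal rate | Reference |
|---|---|---|
| Coordinatewise releases, such as Laplace noise | $\sqrt{d/n}+d^{5/4}/(n\varepsilon)$ | Theorem 3.2 |
| Arbitrary separate releases | $\sqrt{d/n}+d/(n\varepsilon)$ | Theorems 3.1, 3.3 |
| Shared seed or interaction | $\sqrt{d/n}+\sqrt{d\min\{d,\log(e+n\varepsilon)\}}/(n\varepsilon)$ | Theorem 3.4 |
| One curator | $\sqrt{d/n}+\sqrt d/(n\varepsilon)$ | elementary, Appendix A.1 |

To our knowledge the first three rows are new. The second is attained by an unbiased release of the whole mean vector, whose variance has the same order as under Laplace noise. The gain of $d^{1/4}$ comes from the shape of the noise. When privacy noise dominates, our test detects a difference whose *total Euclidean length* is comparable to the noise in a *single coordinate*. All proofs are given in the Appendix.

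## 2 Mathematical background

In this section we fix the testing problem, the privacy models and the noise distribution. The symbols $c,C$ denote positive absolute constants, $a\wedge b=\min\{a,b\}$, and $\asymp$ hides factors that depend only on the level $\alpha$.

### 2.1 Tests for two samples

**Assumption 2.1.** The samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ are independent. Each is i.i.d. from an arbitrary distribution on $[-1,1]^d$. Moreover $0<\varepsilon\le1$ and $0<\alpha\le1/10$.

With $\delta=\mu_X-\mu_Y$, we test
$$H_0:\delta=0\qquad\text{against}\qquad H_1:\delta\ne0 .$$
A procedure *detects* $\rho$ if it rejects with probability at most $\alpha$ whenever $\delta=0$, and with probability at least $1-\alpha$ whenever $\|\delta\|_2\ge\rho$. The *separation radius* of a class of procedures is the infimum of the values detected by its members. It never exceeds $2\sqrt d$.

**Remark 2.2.** Data in $[-m,m]^d$ are covered by rescaling. For unequal sample sizes, the upper bounds in Theorems 3.1, 3.3 and 3.4 hold with the smaller size and the lower bounds with the larger, since observations can be discarded. We make no assumption on the covariances and therefore use Euclidean distance. For isotropic covariance it is proportional to the Mahalanobis distance.

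### 2.2 Differential privacy with two curators

A randomized algorithm $A$ is $\varepsilon$-DP if $\mathbb P(A(\mathbf x)\in E)\le e^\varepsilon\,\mathbb P(A(\mathbf x')\in E)$ for all events $E$ and all inputs $\mathbf x,\mathbf x'$ that differ in one observation.

**Definition 2.3.**

1. In a *separate release*, each curator applies an $\varepsilon$-DP algorithm to their own sample. The two algorithms use independent randomness.
2. In a *dialogue*, a public random seed is drawn and the curators exchange finitely many messages. Each message is a randomized function of the sender's sample and the transcript so far. The whole transcript, including the seed, is $\varepsilon$-DP as a function of the $2n$ observations.

In both cases the decision is a randomized function of what has been published. Every separate release is a dialogue.

### 2.3 Cube noise

Put $b=2/(n\varepsilon)$. Let $R$ have the Gamma distribution with shape $d+1$ and scale $b$, and let $U$ be independent and uniform on $[-1,1]^d$. The vector $RU$ has density
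$$\int_{\|x\|_\infty}^\infty\frac{1}{(2r)^d}\,\frac{r^de^{-r/b}}{d!\,b^{d+1}}\,dr=\frac{e^{-\|x\|_\infty/b}}{d!\,(2b)^d}.$$
One observation moves $\bar X$ by at most $2/n$ in $\|\cdot\|_\infty$, so $\bar X+RU$ is $\varepsilon$-DP. Each noise coordinate has variance $(d+1)(d+2)b^2/3$. Laplace noise with the same budget has variance $2d^2b^2$.

## 3 Comparison of separately privatized means

We first introduce our test. We then show that coordinatewise noise cannot match it and that no separate release improves on it. Finally we determine what a dialogue can add.

### 3.1 The edge test

Define
$$w=b\sqrt{\frac{8(d+1)}{\alpha}},\qquad \tau=(2d+2)b+w,\qquad q=\frac{4d}{\alpha n}\Big(2+\frac{\tau^2}{4d^2b^2}\Big).$$

> **Algorithm 1 (Edge test).**
>
> 1. The first curator publishes $\bar X^{DP}=\bar X+RU$.
> 2. The second publishes $\bar Y^{DP}=\bar Y+R'U'$, where $(R',U')$ is an independent copy of $(R,U)$.
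> 3. The analyst computes $D=\bar X^{DP}-\bar Y^{DP}$ and
> $$T=\sum_{j=1}^dD_j^2\,\mathbf 1\{|D_j|>\tau\}.$$
> 4. The analyst rejects $H_0$ if $T>q$.

**Theorem 3.1.** *Algorithm 1 is an $\varepsilon$-DP separate release, and it detects*
$$\rho=\frac C\alpha\Big(\sqrt{\frac dn}+\frac d{n\varepsilon}\Big).$$

The idea is as follows. Given the radii, the noise in $D_j$ is confined to $[-S,S]$ with $S=R+R'$, and its density vanishes linearly at the endpoints. A small shift $\delta_j$ pushes $D_j$ beyond the edge with probability $\delta_j^2/(8RR')$. The number of coordinates beyond the edge therefore measures $\|\delta\|_2^2/(db)^2$, and noise alone produces none.

The radii must stay secret, but $S$ is predictable to within order $\sqrt d\,b$ per coordinate. This uncertainty costs only order $db$ in Euclidean norm. The weights $D_j^2$ ensure that a few large shifts count as much as many small ones.

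### 3.2 Coordinatewise noise

We call the release of a sample *coordinatewise* if it consists of the following two parts.

- Messages $M_1,\dots,M_d$, drawn independently. The law of $M_j$ depends only on $\bar X_j$ and is $\varepsilon_j$-DP, for fixed budgets with $\sum_j\varepsilon_j\le\varepsilon$.
- An arbitrary randomized function of the centred observations $X_i-\bar X$, which need not even be private.

The two curators may use different mechanisms and budgets. The release of Dunsche, Kutta and Dette is coordinatewise, with $\varepsilon_j=\varepsilon/(4d)$ and the covariance estimate as second part.

**Theorem 3.2.** *The separation radius of tests based on two coordinatewise releases is*
$$\asymp\ \sqrt d\wedge\Big(\sqrt{\frac dn}+\frac{d^{5/4}}{n\varepsilon}\Big).$$
*The lower bound $c\,(\sqrt d\wedge d^{5/4}/(n\varepsilon))$ holds even if both distributions are translates of the uniform distribution on $[-1/2,1/2]^d$.*

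The loss thus occurs already for equal, isotropic covariances. No other test statistic or bootstrap can repair it once the Laplace release has been made.

### 3.3 Optimality

A curator could publish something quite different from a noisy mean, such as a random projection or a synthetic data set. This does not improve the rate.

**Theorem 3.3.** *The separation radius of separate releases is*
$$\asymp\ \sqrt d\wedge\Big(\sqrt{\frac dn}+\frac d{n\varepsilon}\Big).$$
*The lower bound remains true if the level is only required when the two distributions are identical.*

With a shared seed, both curators can project onto the same random direction and clip the result. Clipping costs a logarithm, and the next theorem shows that this cost cannot be removed by any amount of interaction.

**Theorem 3.4.** *The separation radius of dialogues is*
$$\asymp\ \sqrt d\wedge\Big(\sqrt{\frac dn}+\frac{\sqrt{d\,\big(d\wedge\log(e+n\varepsilon)\big)}}{n\varepsilon}\Big).$$
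*It is attained with a shared seed and one message from each curator. If $n\varepsilon\ge4^d$, Algorithm 1 is rate-optimal among all dialogues.*

**Remark 3.5.** Equal means do not imply equal distributions. Nonlinear features of the data may therefore differ under $H_0$, and the proof uses this to force the protocol to be nearly linear. The null distributions in that construction even share their covariance matrix. The logarithm affects the rate when privacy is strong, namely when $n\varepsilon^2$ is below $d\wedge\log(e+n\varepsilon)$.

## 4 Limiting power

The thresholds of Algorithm 1 are conservative, because they have to work for all $n$, $d$ and $\varepsilon$. To see the size of the constants, we compute the limiting power of a simpler rule in the regime where privacy noise dominates:
$$\text{reject }H_0\text{ if}\quad\|D\|_\infty>(2d+2+\sqrt d)\,b.\tag{4.1}$$

**Proposition 4.1.** *Let $d\to\infty$ and $n\varepsilon^2\log(d)/d\to0$. Suppose that $|\delta_j|=\kappa\sqrt d\,b$ for all $j$, with $\kappa\ge0$ fixed. Then the rejection probability of (4.1) converges to*
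$$1-\mathbb E\exp\Big(-\frac{(G+\kappa)_+^2+(G-\kappa)_+^2}{8}\Big),\qquad G\sim\mathcal N(-1,2).$$

**Example 4.2.** Let $\Phi$ be the standard normal distribution function. For $\kappa=0$ the limit is
$$\Phi(-1/\sqrt2)-2^{-1/2}e^{-1/8}\,\Phi(-1/2)\approx0.047,$$
so (4.1) has asymptotic level below $5\%$. For $\kappa\ge1$, dropping the second term in the exponent shows that the limit is at least
$$1-\sqrt{2/3}\;e^{-(\kappa-1)^2/12}-\Phi\big(-(\kappa-1)/\sqrt2\big).$$
This exceeds $0.95$ at $\kappa=7$, that is, at $\|\delta\|_2=14\,d/(n\varepsilon)$. Against the same class of alternatives, with $n\varepsilon/\sqrt d\to\infty$, every level-$\alpha$ test based on the Laplace release has worst-case power at most $\alpha+O(d^{-1/2})$. This follows from (A.2) below.

## 5 Conclusion

A curator who publishes a bounded mean for later comparison can use cube noise at no cost in the order of the estimation error. Combined with a test that looks at the edge of the noise, this improves the privacy term by a factor $d^{1/4}$ over every coordinatewise method and is optimal among all separate releases.

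Our results concern pure DP and the worst case over bounded distributions. Approximate DP or structural assumptions, such as independent coordinates, may allow better rates. We have not optimized constants or run simulations. A less conservative calibration of $T$, for instance by a private bootstrap, would be useful in practice.

## References

- Ambainis, A. (1996). Communication complexity in a 3-computer model. *Algorithmica* 16.
- Andoni, A., Malkin, T. and Nosatzki, N. S. (2018). Two party distribution testing: communication and security. arXiv:1811.04065.
- Awan, J. and Dong, J. (2022). Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572.
- Awan, J. and Slavković, A. (2021). Structure and sensitivity in differential privacy: comparing $K$-norm mechanisms. *JASA* 116.
- Babai, L. and Kimmel, P. (1997). Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *CCC*.
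- Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS* 68.
- Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024). Federated nonparametric hypothesis testing with differential privacy constraints: optimal rates and adaptive tests. arXiv:2406.06749.
- Canonne, C., Kamath, G., McMillan, A., Ullman, J. and Zakynthinou, L. (2020). Private identity testing for high-dimensional distributions. *NeurIPS*.
- Dunsche, M., Kutta, T. and Dette, H. (2021). Multivariate mean comparison under differential privacy. arXiv:2110.07996.
- Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *JASA* 91.
- Haghifam, M., Patel, K. K., Blum, A., Fanti, G. and Ziani, J. (2026). Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599.
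- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Kent, A., Berrett, T. B. and Yu, Y. (2025). Locally differentially private two-sample testing. arXiv:2505.24811.
- Kim, I. (2026). Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.
- McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K. and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.
- Mun, J., Kwak, S. and Kim, I. (2025). Minimax optimal two-sample testing under local differential privacy. *JMLR* 26.
- Narayanan, S. (2022). Private high-dimensional hypothesis testing. *COLT*.
- Newman, I. and Szegedy, M. (1996). Public vs. private coin flips in one round communication games. *STOC*.
- Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality* 7.

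## A Proofs and technical details

Throughout, $z=\bar X-\bar Y$, so that $\mathbb E\|z-\delta\|_2^2\le2d/n$. We often use $e^\varepsilon-1\le2\varepsilon$.

The affinity $\mathcal A(F,F')=\int\sqrt{FF'}$ is multiplicative over products and satisfies
$$1-\mathcal A\le\mathrm{TV}\le\sqrt{1-\mathcal A^2}.$$
A procedure cannot detect $\rho$ if its output laws under some mixture of null models and some mixture of models with $\|\delta\|_2\ge\rho$ are at total variation distance less than $4/5$.

### A.1 One curator

The statistic $\|z\|_2+\mathrm{Lap}(2\sqrt d/(n\varepsilon))$ is $\varepsilon$-DP. Its expected distance from $\|\delta\|_2$ is at most $\sqrt{2d/n}+2\sqrt d/(n\varepsilon)$. Markov's inequality gives the upper bound.

For the lower bound, let all observations be $\pm(1,\dots,1)$. The signs in the second sample have mean $0$. Those in the first have mean $0$ under $H_0$ and mean $\theta$ under $H_1$, so that $\|\delta\|_2=\theta\sqrt d$.

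- For $\theta=n^{-1/2}$, Pinsker's inequality bounds the total variation distance of the data by $\theta\sqrt{n/2}<4/5$. This applies to all tests, private or not.
- For $\theta=1\wedge(2n\varepsilon)^{-1}$, the two models can be coupled to differ in $n\theta/2$ observations on average. Each change alters the rejection probability of an $\varepsilon$-DP test by at most $2\varepsilon$. The total change is at most $1/2$.

Hence no $\varepsilon$-DP procedure detects $c\,\big(\sqrt d\wedge(\sqrt{d/n}+\sqrt d/(n\varepsilon))\big)$. ∎

### A.2 Proof of Theorem 3.1

Privacy was shown in Section 2.3. Write $D=z+W$ with $W=RU-R'U'$, and let $S=R+R'$. Since $S$ has mean $(2d+2)b$ and variance $(2d+2)b^2$, Chebyshev's inequality gives
$$\mathbb P(\tau-2w\le S\le\tau)\ge1-\alpha/4 .$$
Condition on $z,R,R'$ and put $V_j=S-\operatorname{sign}(z_j)W_j$, with $\operatorname{sign}(0)=1$. Then $V_j=2R\xi_j+2R'\xi_j'$, where all $\xi_j,\xi_j'$ are independent and uniform on $[0,1]$. For $u\ge0$, the area of a triangle gives
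$$\mathbb P(V_j<u\mid z,R,R')\le\frac{u^2}{8RR'},\quad\text{with equality if }u\le2(R\wedge R').\tag{A.1}$$

**Level.** Let $\delta=0$ and $S\le\tau$. Then $|D_j|\le\tau+|z_j|$, and $|D_j|>\tau$ implies $V_j<|z_j|$. The conditional expectation of the $j$-th term of $T$ is therefore at most
$$(2\tau^2+2z_j^2)\Big(1\wedge\frac{z_j^2}{8RR'}\Big)\le\Big(2+\frac{\tau^2}{4RR'}\Big)z_j^2 .$$
The variables $z,R,R'$ are independent and $\mathbb E[1/R]=1/(db)$. Thus
$$\mathbb E\big[T\,\mathbf 1\{S\le\tau\}\big]\le\Big(2+\frac{\tau^2}{4d^2b^2}\Big)\frac{2d}n=\frac{\alpha q}2 .$$
By Markov's inequality, $\mathbb P(T>q)\le\alpha/4+\alpha/2$.

**Power.** With probability at least $1-\alpha/2$, we have both $\tau-2w\le S\le\tau$ and $\|z-\delta\|_2\le\sqrt{8d/(\alpha n)}$. Fix such $z,R,R'$ and put $a_j=(|z_j|-2w)_+$. Then
$$\|a\|_2\ge\|\delta\|_2-\sqrt{8d/(\alpha n)}-2w\sqrt d .$$
Whenever $a_j>0$,
$$|D_j|\ge|z_j|+S-V_j\ge\tau+a_j-V_j .$$
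We distinguish two cases.

- If $a_j\ge2S$, then $V_j<2S$ almost surely. Hence $|D_j|>\tau$ and $|D_j|\ge a_j-S\ge a_j/2$.
- If $a_j<2S$, let $B_j$ indicate the event $\max\{\xi_j,\xi'_j\}<a_j/(2S)$. It has probability $a_j^2/(4S^2)$ and implies $V_j<a_j$. On this event $|D_j|>\tau\ge S$.

Consequently
$$T\ge T_0:=\sum_{a_j\ge2S}\frac{a_j^2}4+S^2\sum_{a_j<2S}B_j .$$
The $B_j$ are independent, so $T_0$ has mean $\|a\|_2^2/4$ and variance at most $\tau^2\|a\|_2^2/4$. Chebyshev's inequality yields
$$\mathbb P\big(T_0\le\|a\|_2^2/8\big)\le16\tau^2/\|a\|_2^2 .$$
The conditional type-2 error is thus at most $\alpha/2$ once $\|a\|_2^2\ge\max\{32\tau^2/\alpha,\,8q\}$.

Finally, $w\sqrt d\le4db/\sqrt\alpha$, $\tau\le Cdb/\sqrt\alpha$ and $q\le Cd/(\alpha^2n)$. The condition on $a$ therefore holds if $\|\delta\|_2\ge(C/\alpha)(\sqrt{d/n}+db)$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Add Laplace noise of scale $db$ to each coordinate of both means. The noise in each coordinate of the difference $D$ is symmetric with variance $\sigma^2=4d^2b^2$. Given $z$, the statistic $\|D\|_2^2-d\sigma^2$ has mean $\|z\|_2^2$ and variance at most $4\sigma^2\|z\|_2^2+Cd\sigma^4$. Reject when it exceeds a large multiple, depending on $\alpha$, of $d/n+\sqrt d\,\sigma^2$. Chebyshev's inequality gives the claimed rate.

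**Lower bound.** The term $\sqrt{d/n}$ comes from A.1. Let $J$ be the set of coordinates at which the two curators' budgets add up to at most $4\varepsilon/d$. Then $|J|\ge d/2$.

Let $s$ have independent uniform signs on $J$ and zeros elsewhere. Let $\zeta_i,\zeta_i'$ be independent and uniform on $[-1/2,1/2]^d$. For $0<h\le1/2$ set
$$X_i=hs+\zeta_i,\qquad Y_i=\pm hs+\zeta_i',$$
with the plus sign under $H_0$ and the minus sign under $H_1$. Under $H_1$ we have $\|\delta\|_2\ge h\sqrt{2d}$.

Reveal all $\zeta_i,\zeta_i'$ to the analyst. They determine the centred observations, so the second parts of the releases give no further information. Conditionally on them, the pairs of messages $(M_j,M_j')$ are independent over $j$. For $j\notin J$ their law is the same under both hypotheses.

Fix $j\in J$. Any two values in $[-1,1]$ at distance at most $2/n$ are the means of neighbouring samples. Hence the laws of $M_j$ given $s_j=1$ and $s_j=-1$ are within a factor $\exp(\lceil nh\rceil\varepsilon_j)$ of each other. Their densities with respect to their average are $1+u$ and $1-u$, where
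$$|u|\le\tanh\big(\lceil nh\rceil\varepsilon_j/2\big)\le\eta:=2\lceil nh\rceil\varepsilon/d .$$
The same holds for the second curator, with a function $v$.

After averaging over $s_j$, the pair $(M_j,M_j')$ has density $1+uv$ under $H_0$ and $1-uv$ under $H_1$, with respect to the product of the two averages. The affinity of these laws is $\int\sqrt{1-u^2v^2}\ge1-\eta^4$. Taking the product over $j$ gives
$$\mathrm{TV}\le\sqrt{2d}\;\eta^2 .\tag{A.2}$$

Put $x=d^{3/4}/(3\varepsilon)$. If $x\ge1$, choose $h=\frac12\wedge(\lfloor x\rfloor/n)$. Then $\eta\le\frac23d^{-1/4}$, so $\mathrm{TV}<4/5$, while $h\sqrt{2d}\ge c\,(\sqrt d\wedge d^{5/4}/(n\varepsilon))$.

If $x<1$, then $d\le4$ and $d^{5/4}/(n\varepsilon)<6/n$. Shifting one coordinate of the uniform distribution by $1/(2n)$ changes the law of the data by at most $1/2$ in total variation. This proves the bound in the remaining case. ∎

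### A.4 Proof of Theorem 3.3

The upper bound is Theorem 3.1. The term $\sqrt{d/n}$ and the case $d<12$ follow from A.1. So let $d\ge12$.

The argument follows Babai and Kimmel (1997), with a likelihood ratio bound in place of the message length. The order $\sqrt d$ that appears is the cost of testing equality by simultaneous messages; see also Ambainis (1996).

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. Greedy selection therefore gives a set $\mathcal S\subset\{\pm1\}^d$ with $|\mathcal S|\ge e^{d/8}$ and pairwise Euclidean distances at least $\sqrt d$. Put
$$\eta=\frac12\wedge\frac{\sqrt d}{2000\,n\varepsilon},\qquad I=2n\eta\varepsilon\le\frac{\sqrt d}{1000}.$$
For $s\in\mathcal S$, consider observations that equal $s$ with probability $\eta$ and are otherwise uniform on the cube. Their mean is $\eta s$. Let $P_s$ and $Q_s$ be the laws of the two curators' releases for such samples. Let $P_0$ and $Q_0$ be the laws for uniform samples.

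Such a sample arises from a uniform one by replacing a $\mathrm{Bin}(n,\eta)$ number of observations. Group privacy gives
$$P_s\le\big(1+\eta(e^\varepsilon-1)\big)^nP_0\le e^IP_0,\qquad\text{and likewise}\qquad Q_s\le e^IQ_0 .\tag{A.3}$$

Suppose the procedure detects $\eta\sqrt d$. Let $\phi(M,M')$ be its rejection probability given the two releases, and put $\phi_s(M')=\int\phi(M,M')\,dP_s(M)$. Then
$$\int\phi_s\,dQ_s\le0.1,\qquad\int\phi_s\,dQ_t\ge0.9\quad\text{for }t\ne s .$$

We show that a few independent copies of the first release would identify $s$. Let $k=\lceil12.5(I+4)\rceil$, draw $M_1,\dots,M_k$ independently from $P_s$, and define
$$\hat\phi=\frac1k\sum_{i=1}^k\phi(M_i,\cdot),\qquad \mathcal B=\{M':|\hat\phi(M')-\phi_s(M')|>0.2\}.$$
Hoeffding's inequality and Fubini's theorem give $\mathbb E\,Q_0(\mathcal B)\le2e^{-I-4}$. So $Q_0(\mathcal B)\le4e^{-I-4}$ with probability at least $1/2$. On that event, (A.3) gives $Q_t(\mathcal B)\le4e^{-4}<0.1$ for all $t\in\mathcal S$ at once. It follows that
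$$\int\hat\phi\,dQ_s\le0.4,\qquad\int\hat\phi\,dQ_t\ge0.6\quad\text{for all }t\ne s .$$

Let $E_s$ be the set of $k$-tuples for which these last inequalities hold. The sets $E_s$ are disjoint, and $P_s^{\otimes k}(E_s)\ge1/2$. By (A.3), $P_0^{\otimes k}(E_s)\ge e^{-kI}/2$. Summing over $s$ gives $|\mathcal S|\le2e^{kI}$. Therefore
$$\frac d{16}\le\frac d8-\log2\le kI\le(12.5\,I+51)\,I<0.02\,d,$$
a contradiction.

Hence $\eta\sqrt d\ge c\,(\sqrt d\wedge d/(n\varepsilon))$ is not detected. All null models used here and in A.1 have identical distributions in the two samples. ∎

### A.5 Proof of Theorem 3.4

**Upper bound.** Let $L=\log(e+n\varepsilon)$. If $L\ge d$, use Algorithm 1. Otherwise let the seed be $g\sim\mathcal N(0,I_d)$ and put $t=\sqrt{2dL}$. Each curator clips the inner products of $g$ with their observations to $[-t,t]$, averages them and adds $\mathrm{Lap}(2t/(n\varepsilon))$. This is $\varepsilon$-DP for every $g$.

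For every $x$ in the cube,
$$\mathbb E\big(|\langle g,x\rangle|-t\big)_+\le\sqrt d\,e^{-t^2/(2d)}\le\sqrt d/(n\varepsilon).$$
The difference $\Delta$ of the two messages thus satisfies
$$\mathbb E|\Delta-\langle g,\delta\rangle|\le\omega:=\sqrt{\frac{2d}n}+\frac{2\sqrt d+4t}{n\varepsilon}.$$
Reject if $|\Delta|>2\omega/\alpha$. By Markov's inequality the level is at most $\alpha/2$. The type-2 error is at most $\alpha/2+\mathbb P(|\langle g,\delta\rangle|\le4\omega/\alpha)$. This is at most $\alpha$ if $\|\delta\|_2\ge8\omega/\alpha^2$.

**Lower bound.** The term $\sqrt{d/n}$ and the case $n\varepsilon<4$ follow from A.1. Let $n\varepsilon\ge4$ and
$$\ell=d\wedge\lfloor\log_4(n\varepsilon)\rfloor .$$
Then $4^\ell\le n\varepsilon$ and $\ell\ge c\,(d\wedge L)$. We use observations $v\in\{\pm1\}^\ell$, embedded in the cube by repeating each coordinate $\lfloor d/\ell\rfloor$ times and padding with zeros. The embedding multiplies distances between means by $\sqrt{\lfloor d/\ell\rfloor}$.

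*Step 1: the prior.* Let $\mathcal O$ consist of the $2^{\ell-1}$ subsets of $\{1,\dots,\ell\}$ of odd size. Put $\chi_K(v)=\prod_{j\in K}v_j$ and $r=2^{-\ell}$. For $\theta\in[-r,r]^{\mathcal O}$,
$$P_\theta(v)=2^{-\ell}\Big(1+\sum_{K\in\mathcal O}\theta_K\chi_K(v)\Big)$$
is a probability distribution. Its mean is $x=(\theta_{\{j\}})_{j\le\ell}$ and its covariance is $I_\ell-xx^\top$.

Given the mean, draw the coefficients with $|K|\ge3$ independently from the triangular density $\lambda(u)=(r-|u|)_+/r^2$. Do this independently for the two curators. Let $F_{x,y}$ be the resulting density of the transcript $\pi$ when the means are $x$ and $y$.

The data take finitely many values, so a common dominating measure exists. The density of the transcript given the data is a product of one factor per message, and each factor involves only the sender's sample. Since the two priors are independent,
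$$F_{x,y}(\pi)=A_x(\pi)\,B_y(\pi)\tag{A.4}$$
for nonnegative functions $A_x$ and $B_y$.

*Step 2: a bound on the gradient.* We claim that, for all $x$ and $y$,
$$\sum_{j=1}^\ell\|\partial_{x_j}F_{x,y}\|_{L^1}\le2n\varepsilon .\tag{A.5}$$

Keep the second curator's mixture fixed. Let $p_\theta$ be the transcript density when the first sample comes from $P_\theta$. It is a polynomial in $\theta$. Let $p^v_\theta$ be the density when one observation of that sample, at a uniformly chosen position, is replaced by $v$. The product rule gives
$$\partial_{\theta_K}p_\theta=n2^{-\ell}\sum_v\chi_K(v)\,p_\theta^v .$$
By privacy, the $p_\theta^v$ are within a factor $e^\varepsilon$ of one another almost everywhere, and $p_\theta$ is a weighted average of them. Fourier inversion on $\{\pm1\}^\ell$ now shows that, for every $v$,
$$\Big|\sum_{K\in\mathcal O}\chi_K(v)\,\partial_{\theta_K}p_\theta\Big|=\frac n2\,\big|p_\theta^v-p_\theta^{-v}\big|\le n\varepsilon\,p_\theta .$$

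Average this over the prior, and write $G_K$ for the average of $\partial_{\theta_K}p_\theta$. Then $G_{\{j\}}=\partial_{x_j}F_{x,y}$. For each $\pi$, choose $v_j=\operatorname{sign}G_{\{j\}}(\pi)$. This yields
$$\sum_j|G_{\{j\}}|\le n\varepsilon\,F_{x,y}+\sum_{K\in\mathcal O,\ |K|\ge3}|G_K| .$$
For $|K|\ge3$, integration by parts in $\theta_K$ gives $\|G_K\|_{L^1}\le\int|\lambda'|=2/r$. The last sum therefore has integral at most $2^{\ell-1}\cdot2^{\ell+1}=4^\ell\le n\varepsilon$. This proves (A.5). The same bound holds for derivatives in $y$.

*Step 3: two close null models.* Put $H_x=F_{x,x}$. By (A.5), $\sum_j\|\partial_{x_j}H_x\|_{L^1}\le4n\varepsilon$ on $[-r,r]^\ell$.

Let $h_0=\ell/(40n\varepsilon)$, which is at most $2r$. Divide $[-r,r]$ into equal intervals of length $h\in[h_0/2,h_0]$. Choose $j$ uniformly, choose $x_j$ uniformly among the left endpoints of the intervals, and choose the other coordinates uniformly in $[-r,r]$. A uniform point on the segment from $x$ to $x+he_j$ is then uniform on $[-r,r]^\ell$ and independent of $j$. Hence
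$$\mathbb E\|H_{x+he_j}-H_x\|_{L^1}\le\frac{4hn\varepsilon}\ell\le\frac1{10}.$$
So there are $x$ and $x'=x+he_j$ with $\mathcal A(F_{x,x},F_{x',x'})\ge0.95$.

*Step 4: cut and paste.* This step is the inequality of Bar-Yossef et al. (2004). By (A.4) and $\sqrt{B_xB_{x'}}\le(B_x+B_{x'})/2$,
$$\sqrt{F_{x,x}F_{x',x'}}\le\tfrac12\sqrt{F_{x,x}F_{x',x}}+\tfrac12\sqrt{F_{x,x'}F_{x',x'}} .$$
Integrating gives $\mathcal A(F_{x,x},F_{x',x})\ge0.9$, and thus $\mathrm{TV}(F_{x,x},F_{x',x})<1/2$.

The law $F_{x,x}$ comes from a mixture of null models. The law $F_{x',x}$ comes from a mixture of models with
$$\|\delta\|_2=h\sqrt{\lfloor d/\ell\rfloor}\ge c\,\frac{\sqrt{d\ell}}{n\varepsilon}.$$
This value is therefore not detected. If $n\varepsilon\ge4^d$, then $\ell=d$ and the bound matches Theorem 3.1. ∎

### A.6 Proof of Proposition 4.1

Put $\gamma=\sqrt d\,b$ and $\tau_1=(2d+2)b+\gamma$. By Hoeffding's inequality and a union bound,
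$$\|z-\delta\|_\infty=\mathcal O_{\mathbb P}\big(\sqrt{\log(d)/n}\big)=o_{\mathbb P}(\gamma).$$
Moreover, $(S-\tau_1)/\gamma$ converges in distribution to $G$, while $R/(db)$ and $R'/(db)$ tend to $1$ in probability.

With probability tending to one, $|S-\tau_1|+\|z\|_\infty\le2(R\wedge R')$. On this event, the equality case of (A.1) applies to both tails. Given $z,R,R'$, the events $\{|D_j|>\tau_1\}$ are then independent with probabilities
$$p_j=\frac{(S-\tau_1+z_j)_+^2+(S-\tau_1-z_j)_+^2}{8RR'} .$$
Since $RR'/(d\gamma^2)\to1$, we have $\max_jp_j\to0$ in probability, and $\sum_jp_j$ converges in distribution to $\big((G+\kappa)_+^2+(G-\kappa)_+^2\big)/8$. The conditional acceptance probability is $\prod_j(1-p_j)$. It is bounded, so taking expectations completes the proof. ∎
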